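\documentclass[preprint,12pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Solving the Two-Player Game of Competition for Risk with Two Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Competition for Risk game, each player chooses a probability of failure, failures are independent and penalized, and the boldest survivor wins a reward. Abraham (2023) showed that the two-player game has a unique Nash equilibrium and computed it. We give a short, self-contained proof of this theorem. It covers all pairs of mixed strategies, symmetric or not, and every nonnegative penalty. We test an arbitrary equilibrium against two deviations, the announced solution and the riskless move, and compare the outcome with the total payoff available. This replaces the usual study of supports, gaps and atoms, and no existence theorem is needed. A variant of the argument shows that the game with $n$ players has exactly one symmetric equilibrium.
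\end{abstract}

\end{frontmatter}

\section{Introduction}

A firm can often outbid its rivals by accepting a greater chance of ruin. \citet{abraham} models this trade-off by the Competition for Risk (CfR) game. His main result, Theorem~2.5 of that paper, concerns two players with independent failures and no market frictions. It states that there is exactly one Nash equilibrium, and gives its density, its average risk and its payoff.

The formulas are easy to check. The difficulty is to exclude every other equilibrium, since payoffs are discontinuous and the players might use different, irregular distributions. The original proof goes through five propositions: the densities have a prescribed shape, the supports coincide, they start at zero, they have no gaps, and there are no atoms. It then solves a system for the constants, and it takes existence from \citet{dasgupta}.

Our starting point is that, ties aside, the sum of the two payoffs depends only on the two average risks. Any payoff that one player can secure therefore caps the payoff of the other. We consider two ways of securing a payoff: playing the announced solution, and taking no risk. They produce a chain of three inequalities which is forced to collapse, and the theorem follows. None of the five propositions is needed, and no unknown function is differentiated.

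We then turn to $n$ players. For symmetric equilibria, the same comparison gives a complete proof of Theorem~3.1 of \citet{abraham}. The two-player proof is entirely contained in Section~\ref{sec:two}, which ends with a discussion of the earlier work on which it draws.

\section{The game with two players}
\label{sec:two}

\subsection{Description}

The players simultaneously choose risk levels $x,y\in[0,1]$, and then fail independently with probabilities $x$ and $y$. Failing costs $P\ge0$. A sole survivor receives the reward, normalized to $1$. If both survive, the reward goes to the higher level. Two survivors at the same level each receive $\theta$ in expectation, where $\theta=0$ if the reward is withheld and $\theta=\frac12$ if it is shared or drawn by lot. These are the tie rules of \citet{abraham}, and we treat them together.

\subsection{Payoffs in normal form}

Writing $[\cdot]$ for the Iverson bracket, the expected payoff of $x$ against $y$ is
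\[
u(x,y)=(1-x)y-Px+(1-x)(1-y)\bigl([x>y]+\theta[x=y]\bigr).
\]
A strategy is any Borel probability measure on $[0,1]$, and $u$ extends to strategies by integration. The pair $(\mu,\nu)$ is a Nash equilibrium if $u(\lambda,\nu)\le u(\mu,\nu)$ and $u(\lambda,\mu)\le u(\nu,\mu)$ for every strategy $\lambda$. We put
\[
T(a,b):=1-ab-P(a+b).
\]

\begin{proposition}
\label{prop:payoffs}
Let $\mu,\nu$ be strategies with means $a,b$, and let $x\in[0,1]$. Then
\begin{gather}
u(x,\nu)=(1-x)\Bigl(b+\int_{[0,x]}(1-y)\,d\nu(y)\Bigr)-Px
\quad\text{if }\nu(\{x\})=0, \label{eq:pure}\\
u(0,\nu)\ge b,\qquad u(x,\nu)\le 1-(1+P)x, \label{eq:bounds}\\
u(\mu,\nu)+u(\nu,\mu)\le T(a,b),
\quad\text{with equality if $\mu$ has a density.} \label{eq:total}
\end{gather}
\end{proposition}

\begin{proof}
Integrating $u(x,y)$ in $y$ gives \eqref{eq:pure}. For \eqref{eq:bounds}, the move $0$ never fails and wins whenever the opponent fails, while the move $x$ at best wins whenever it survives. For \eqref{eq:total}, the expected penalties add up to $P(a+b)$. The reward can be paid only if someone survives, which has probability $1-ab$, and it is then paid except possibly in a tie. Ties have probability zero if $\mu$ has a density.
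\end{proof}

\subsection{Nash equilibrium}

The solution is described by
\begin{gather*}
k:=\sqrt{(P+1)^2+1},\qquad m:=k-(P+1),\qquad h:=1-\sqrt{\frac{k-1}{k+1}},\\
f(x):=[x<h]\,\frac{k-1}{(1-x)^3}.
\end{gather*}
Since $(k-1)(k+1)=(1+P)^2$, we have
\begin{equation}
\label{eq:cutoff}
1-h=\frac{k-1}{1+P},\qquad\text{that is,}\qquad 1-(1+P)h=m.
\end{equation}

\begin{proposition}
\label{prop:sigma}
The function $f$ is the density of a strategy $\sigma$ with mean $m$. Moreover $u(x,\sigma)=m$ for $x\le h$, and $u(x,\sigma)<m$ for $x>h$.
\end{proposition}

\begin{proof}
The total mass is $\frac{k-1}{2}\bigl(\frac{k+1}{k-1}-1\bigr)=1$. For $x\le h$,
\[
\int_0^x(1-y)f(y)\,dy=\frac{(k-1)x}{1-x}.
\]
At $x=h$ this equals $1-m$ by \eqref{eq:cutoff}, so the mean is $m$. Now \eqref{eq:pure} gives $u(x,\sigma)=(1-x)m+(k-1)x-Px=m$ for $x\le h$. The case $x>h$ follows from \eqref{eq:bounds} and \eqref{eq:cutoff}.
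\end{proof}

We can now prove the theorem of \citet{abraham}.

\begin{theorem}
\label{thm:main}
For every $P\ge0$ and each of the tie rules above, $(\sigma,\sigma)$ is the only Nash equilibrium of the two-player CfR game. The average risk and the payoff of each player both equal $m=k-(P+1)$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sigma}, $(\sigma,\sigma)$ is an equilibrium with average risk and payoff $m$. In particular $T(m,m)=2m$, by \eqref{eq:total}.

Let $(\mu,\nu)$ be any equilibrium, with means $a,b$, and let $v:=u(\mu,\nu)$.

\emph{Deviating to $\sigma$.} No strategy earns more than $m$ against $\sigma$, so the equality case of \eqref{eq:total} gives
\[
u(\sigma,\nu)\ge T(m,b)-m,\qquad u(\sigma,\mu)\ge T(a,m)-m.
\]
Player~2 earns at least $u(\sigma,\mu)$, so \eqref{eq:total} gives $v\le T(a,b)-T(a,m)+m$. Player~1 earns at least $u(\sigma,\nu)$. Since $T(t,b)-T(t,m)=(P+t)(m-b)$ for every $t$, we obtain
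\begin{equation}
\label{eq:chain}
m+(P+m)(m-b)\;\le\;u(\sigma,\nu)\;\le\;v\;\le\;m+(P+a)(m-b).
\end{equation}

\emph{Deviating to $0$.} By \eqref{eq:bounds} we have $v\ge b$. If $b>m$, the last inequality of \eqref{eq:chain} would give $v\le m<b$. Hence $b\le m$, and exchanging the players gives $a\le m$. The right end of \eqref{eq:chain} is therefore at most its left end, so \emph{equality holds throughout} \eqref{eq:chain}.

\emph{Identifying the strategies.} The function $u(\cdot,\nu)$ is at most $v$, and its average under $\sigma$ is $v$. Thus $u(x,\nu)=v$ for Lebesgue-almost every $x\in[0,h)$. Letting $x\to h$ along such points, \eqref{eq:bounds} and \eqref{eq:cutoff} give $v\le m$. But $v=m+(P+m)(m-b)$, with $P+m=k-1>0$ and $b\le m$. Hence $v=b=m$.

So $\nu$ and $\sigma$ have the same mean, and $u(x,\nu)=u(x,\sigma)$ almost everywhere on $[0,h)$. Formula \eqref{eq:pure}, which applies to all but countably many $x$, yields
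\[
\int_{[0,x]}(1-y)\,d\nu(y)=\int_{[0,x]}(1-y)\,d\sigma(y)
\]
for almost every $x\in[0,h)$, and then for every $x\in[0,h)$ by right-continuity. Thus $\nu$ and $\sigma$ agree on $[0,h)$. This interval has $\sigma$-mass $1$, so $\nu=\sigma$. Exchanging the players gives $\mu=\sigma$.
\end{proof}

\begin{remark}
The strategies are unique as measures. In terms of densities, this is the uniqueness up to a null set of the original statement.
\end{remark}

\subsection{Related works on duels and contests}

The original proof adapts the analysis of the visibility game by \citet{lotker}. The CfR game also belongs to the older family of silent duels, whose constant-sum version is classical \citep{karlin} and was extended to many players by \citet{hilhorst}. For $P=0$ it is a marksmanship contest. \citet{alpern} attribute the solution of that contest to \citet{sakaguchi} and its uniqueness to \citet{henig}. Players of unequal skill are studied by \citet{presman}.

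The shortest earlier argument that we know in this family is that of \citet{alpern}, for $n$ players with a consolation prize in place of a penalty. They assume that the equilibrium is symmetric, exclude atoms and then gaps, and finally find the failure probability by counting the total payout. This count is the idea behind \eqref{eq:total}. We apply it at the outset and to unequal strategies, which removes the assumption of symmetry together with the steps on atoms and gaps.

Testing an unknown optimal strategy against a known one is a standard route to uniqueness in zero-sum games \citep{karlin}. It extends to games that are strategically equivalent to zero-sum games \citep{moulin}, a class that includes many contests \citep{hwang}. Similarly, \citet[Proposition~4.1]{sandomirskiy} add up the players' incentive constraints to prove uniqueness in two-player contests that have a strict pure equilibrium. In the CfR game the reward is lost when both players fail, and the resulting term $-ab$ in $T$ obstructs the zero-sum argument: the two ends of \eqref{eq:chain} differ by $(m-a)(m-b)$, whose sign is not known in advance. The step that we add is the deviation to $0$, which determines this sign.

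\section{Extension to multiple players}

\subsection{Symmetric Nash equilibrium}

Now $n\ge2$ players choose risk levels and fail independently, at a cost $P\ge0$. The survivor with the highest level receives $1$. Survivors tied for the lead either share the reward equally or receive nothing. In this section and in the appendix, $m$ denotes the root in $(0,1)$ of
\begin{equation}
\label{eq:root}
m^n+nm^{n-1}+nPm=1.
\end{equation}
It exists and is unique, because the left side increases from $0$ to a value above $1$. We set $w:=m^{n-1}$ and $h:=(1-w)/(1+P)$. For $n=2$ we recover the previous values of $m$ and $h$.

\begin{theorem}
\label{thm:multiple}
For every $n\ge2$ and $P\ge0$, the CfR game has exactly one symmetric Nash equilibrium. Its density is
\[
f(x)=[x<h]\,\frac{P+w}{(n-1)(1-x)^{2+\frac1{n-1}}(Px+w)^{1-\frac1{n-1}}},
\]
its average risk is $m$, and each player earns $w$.
\end{theorem}

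\begin{proof}
See \ref{app:multiple}.
\end{proof}

This is Theorem~3.1 of \citet{abraham}, where the two constants are computed numerically from a pair of integral equations. Equation~\eqref{eq:root} is the analogue, with a penalty, of the polynomial equation of \citet{alpern}. Like those two results, the theorem makes no claim about asymmetric equilibria when $n\ge3$.

\subsection{Asymptotic behavior}

Equation~\eqref{eq:root} also gives Proposition~3.2 of \citet{abraham}, without the numerical observations used there.

\begin{proposition}
For fixed $P>0$ and $n\to\infty$, we have $m\sim\frac1{nP}$ and $h\to\frac1{1+P}$.
\end{proposition}

\begin{proof}
By \eqref{eq:root}, $m\le\frac1{nP}\le\frac12$ for large $n$. Hence $m^n+nm^{n-1}\to0$, so $nPm\to1$ and $w\to0$.
\end{proof}

\section{Conclusion}

In the two-player CfR game, uniqueness follows from the formula for the total payoff and from two deviations. The symmetry and the regularity of the equilibrium come out as consequences, so they do not have to be established first. With more players, the same comparison identifies the symmetric equilibrium. Both proofs concern independent failures without frictions, and we have not addressed the correlated or smoothed versions of the game.

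\begin{thebibliography}{12}

\bibitem[Abraham(2023)]{abraham}
Abraham, L., 2023. A game of competition for risk. arXiv:2305.18941.

\bibitem[Alpern and Howard(2017)]{alpern}
Alpern, S., Howard, J.V., 2017. A short solution to the many-player silent duel with arbitrary consolation prize. arXiv:1712.00274.

\bibitem[Dasgupta and Maskin(1986)]{dasgupta}
Dasgupta, P., Maskin, E., 1986. The existence of equilibrium in discontinuous economic games, I: Theory. Review of Economic Studies 53, 1--26.

\bibitem[Henig and O'Neill(1992)]{henig}
Henig, M., O'Neill, B., 1992. Games of boldness, where the player performing the hardest task wins. Operations Research 40, 76--86.

\bibitem[Hilhorst and Appert-Rolland(2017)]{hilhorst}
Hilhorst, H.J., Appert-Rolland, C., 2017. Mixed-strategy Nash equilibrium for a discontinuous symmetric $N$-player game. arXiv:1710.09462.

\bibitem[Hwang and Rey-Bellet(2016)]{hwang}
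Hwang, S.-H., Rey-Bellet, L., 2016. Strategic decompositions of normal form games: zero-sum games and potential games. arXiv:1602.06648.

\bibitem[Karlin(1959)]{karlin}
Karlin, S., 1959. Mathematical Methods and Theory in Games, Programming, and Economics, Vol.~II: The Theory of Infinite Games. Addison-Wesley.

\bibitem[Lotker et~al.(2008)]{lotker}
Lotker, Z., Patt-Shamir, B., Tuttle, M.R., 2008. A game of timing and visibility. Games and Economic Behavior 62, 643--660.

\bibitem[Moulin and Vial(1978)]{moulin}
Moulin, H., Vial, J.-P., 1978. Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon. International Journal of Game Theory 7, 201--221.

\bibitem[Presman and Sonin(2006)]{presman}
Presman, E., Sonin, I., 2006. The existence and uniqueness of Nash equilibrium point in an $m$-player game ``Shoot later, shoot first!''. International Journal of Game Theory 34, 185--205.

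\bibitem[Sakaguchi(1978)]{sakaguchi}
Sakaguchi, M., 1978. Marksmanship contests---non-zero-sum game of timing. Mathematica Japonica 22, 585--596.

\bibitem[Sandomirskiy and Wincelberg(2026)]{sandomirskiy}
Sandomirskiy, F., Wincelberg, B., 2026. Delegation in strategic environments and equilibrium uniqueness. arXiv:2602.21470.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:multiple}}
\label{app:multiple}

Write $u(x,\nu)$ for the payoff of $x$ when the other $n-1$ players independently use a strategy $\nu$ with mean $b$. As in \citet{alpern} and \citet{abraham}, consider the probability that a given opponent fails or plays at most $x$:
\[
F_\nu(x):=b+\int_{[0,x]}(1-y)\,d\nu(y)=1-\int_{(x,1]}(1-y)\,d\nu(y).
\]
Independence and the count used for \eqref{eq:total} give
\begin{gather}
u(x,\nu)=(1-x)F_\nu(x)^{n-1}-Px\quad\text{if }\nu(\{x\})=0, \label{eq:npure}\\
n\,u(\nu,\nu)\le1-b^n-nPb. \label{eq:ntotal}
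\end{gather}

\emph{Existence.} Define $H>0$ on $[0,h]$ by
\begin{equation}
\label{eq:H}
H(x)^{n-1}=\frac{Px+w}{1-x}=\frac{P+w}{1-x}-P.
\end{equation}
Then $H$ increases from $m$ to $1$, and $f(x)=H'(x)/(1-x)$ on $[0,h)$. Substituting $t=H(x)$ and using \eqref{eq:root},
\[
\int_0^hf(x)\,dx=\int_m^1\frac{t^{n-1}+P}{P+w}\,dt
=\frac{(1-m^n)/n+P(1-m)}{P+w}=1.
\]
So $f$ is the density of a strategy $\sigma$. Since $\int_0^x(1-y)f(y)\,dy=H(x)-m$ for $x\le h$, the mean of $\sigma$ is $m$, and $F_\sigma$ equals $H$ on $[0,h]$ and $1$ beyond. By \eqref{eq:npure}, $u(x,\sigma)=w$ for $x\le h$, and $u(x,\sigma)=1-(1+P)x<w$ for $x>h$. Hence $\sigma$ is a symmetric equilibrium with payoff $w$.

\emph{Uniqueness.} Let $\nu$ be a symmetric equilibrium with mean $b$. By Tonelli's theorem,
\[
\int_0^h\frac{1-F_\nu(x)}{(1-x)^2}\,dx
=\int(1-y)\,\frac{\min(y,h)}{1-\min(y,h)}\,d\nu(y)\le b.
\]
For $\sigma$, which is carried by $[0,h]$, the same integral equals $m$. We now use \eqref{eq:npure}, the convexity of $t^{n-1}$ and the derivative of \eqref{eq:H}:
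\begin{align*}
u(\sigma,\nu)-w&=\int_0^h\bigl(F_\nu^{n-1}-H^{n-1}\bigr)H'\,dx\\
&\ge\int_0^h(F_\nu-H)\,(n-1)H^{n-2}H'\,dx\\
&=(P+w)\int_0^h\frac{F_\nu-H}{(1-x)^2}\,dx\;\ge\;(P+w)(m-b).
\end{align*}
On the other hand, \eqref{eq:ntotal}, \eqref{eq:root} and the strict convexity of $t^n$ give
\[
u(\nu,\nu)-w\le\frac{m^n-b^n}{n}+P(m-b)\le(P+w)(m-b),
\]
where the last inequality is strict unless $b=m$. Since $u(\sigma,\nu)\le u(\nu,\nu)$ in equilibrium, we get $b=m$ and $u(\sigma,\nu)=u(\nu,\nu)=w$.

The function $u(\cdot,\nu)$ is thus at most $w$ and has average $w$ under $\sigma$, so it equals $w$ almost everywhere on $[0,h)$. By \eqref{eq:npure} and right-continuity, $F_\nu=F_\sigma$ on $[0,h)$. As the means are equal, $\nu$ and $\sigma$ agree on this interval, which has $\sigma$-mass $1$. Hence $\nu=\sigma$. \qed

\end{document}
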